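# No compact semidefinite formulation for rational mixed-integer bipartite covers

Claude

*Autonomous unpublished manuscript*

January 2027 (research note)

## Abstract

Linear optimization over mixed-integer bipartite covers with rational demands has recently been shown to take polynomial time. We prove that their convex hulls nevertheless have no exact semidefinite extended formulations of size polynomial in the binary input length. Compact linear and second-order cone formulations are therefore excluded as well. The result is unconditional and allows arbitrary real coefficients. The hard instances have growing denominators, as they must. The proof uses exact zeros of a slack matrix to impose linear constraints on a sum-of-squares certificate, and then shows that no certificate of bounded degree obeys them. The bound is superpolynomial, with no explicit growth rate.

## 1 Problem and contribution

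An instance consists of a bipartite graph with classes $U,V$ and edge set $E$, demands $b\in\mathbb Q^E$, and a set $I\subseteq U\cup V$. Its covers form the set

$$S=\{x\in\mathbb R^{U\cup V}: x_u+x_v\ge b_{uv}\ (uv\in E),\ x_i\in\mathbb Z\ (i\in I)\}.$$

Kriebel [1] answered a question of Conforti [2] by giving polynomial-time optimization, separation and membership for $\operatorname{conv}(S)$. Zambelli [3] gave a strongly polynomial optimization algorithm. The original interest in these sets was in formulations, since they unify many relaxations used in lot-sizing. The known linear formulations [4, 5] have size polynomial in the graph and in a common denominator of $b$. None of these papers decides whether the size can be polynomial in the binary input length.

A *semidefinite formulation of size $R$* writes a convex set as an affine image of $\{w:M(w)\succeq0\}$, where $M$ is an affine map into the real symmetric $R\times R$ matrices. Let $\operatorname{sxc}$ denote the least possible size.

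**Theorem 1.** *For every constant $C$ there are instances of arbitrarily large binary input length $\sigma$ with*

$$\operatorname{sxc}(\operatorname{conv}(S))>\sigma^C.$$

*In particular, no polynomial in the input length bounds the size of exact linear, second-order cone or semidefinite formulations of all these hulls.*

The second sentence follows from the first because a system of linear or second-order cone constraints of total dimension $R$ is a matrix inequality of order $R$.

Lee–Raghavendra–Steurer [6] proved superpolynomial semidefinite lower bounds by lifting sum-of-squares degree to pattern matrices. Kothari–Lin [7] recently strengthened this to exponential bounds for constraint satisfaction. Among problems solvable in polynomial time, perfect matching has exponential lower bounds for both linear [8] and semidefinite [9] formulations.

The lifting theorems do not apply directly to our construction. Its slack matrix has a block structure, and each diagonal block is a pattern matrix of *small* nonnegative rank. The difficulty lies in factoring all blocks at once. The main new step (Section 4 and Lemma 7) shows that exact zeros in the off-diagonal blocks constrain the factorization of a typical diagonal block. Sections 2 and 3 supply a function that becomes hard under these constraints.

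Lemma 8 and the concluding argument adapt [6]. The second-moment computation in Lemma 7 is the one behind the pattern matrix method [10]. Comparing quadratically many pairs with a linear slack is an idea from [8, 11], and the interval halving in Lemma 4 is in the spirit of [12].

## 2 A crossing network

Fix $m\ge2$. Let $\Gamma$ be an $m$-regular bipartite graph of girth greater than $2m+3$, for example the bipartite double cover of a graph from [13]. Properly color its edges with $1,\dots,m$. Call the vertices of one class *long rows* and the others *long columns*. Build a digraph with source $o$ and sink $o'$ as follows.

1. Each edge of $\Gamma$ becomes an arc of the same color, called a *site*. Distinct sites have no common node.
2. Each vertex of $\Gamma$ becomes a directed path through its $m$ sites in order of color. Consecutive sites are joined by three arcs on two new nodes. The middle arc is a *spacer*. A long row also has a first arc from $o$, and a long column has a last arc into $o'$.
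3. Each spacer $uv$ of a long column is extended to a *short row* $o\to u\to v$. Each spacer $uv$ of a long row is extended to a *short column* $u\to v\to o'$.

Rows and columns are *lines*, and nodes other than $o,o'$ are *inner*. The rows are pairwise arc-disjoint, as are the columns. At a site, the *guard* of the long row is the short row on the column's preceding spacer. The guard of the long column is the short column on the row's following spacer. If the spacer does not exist, there is no guard.

For real node values $\eta$ with $\eta_o=0$, $\eta_{o'}=1$, and a bit $z_\ell$ for every line, put

$$F(\eta,z)=\sum_{\text{arcs }uv}(\eta_u-\eta_v)_+ +\sum_{\text{rows }\ell}z_\ell\,\eta_{\operatorname{end}(\ell)}+\sum_{\text{columns }\ell}z_\ell\,(1-\eta_{\operatorname{start}(\ell)}). \tag{1}$$

Then $F\ge0$, by the level-counting argument familiar from flows over time. The first sum is the integral over $\theta$ of the number of arcs with $\eta_u>\theta\ge\eta_v$. Levels $\theta<0$ contribute at least $(-\eta_{\operatorname{end}(\ell)})_+$ for each row. Levels $\theta\ge1$ contribute at least $(\eta_{\operatorname{start}(\ell)}-1)_+$ for each column. This remains true after subdividing arcs.

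Let $f(\xi)$ be the restriction of $F$ to the Boolean cube whose coordinates are the inner node values and the bits $z_\ell$.

**Stars.** A *string* on a long line is a vector $x=(x_0,\dots,x_m)$ of bits, with $x_0=x_m=0$ for a row and $x_0=x_m=1$ for a column. It gives the value $x_{i-1}$ to the tail of site $i$, and $x_i$ to its head and the following spacer. It has an *ascent* at $i$ if $\operatorname{up}_i(x)=(1-x_{i-1})x_i$ equals one. Descents are defined in the opposite way.

A *star* consists of a long line $\ell$, its center, with a string $x$. At some descents of $x$ the crossing long line may be *attached*. An attached line carries a string whose only descent is at the shared site. The center and the attached lines are *active*, as are their inner nodes. A star defines a point $\xi$ of the cube:

- Active nodes take their values from the strings.
- Any other inner node has value one exactly when it is reachable from an active node.
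- The bit $z$ is one exactly on the active lines and on their guards at sites shared with inactive long lines.

Write $\xi_\ell(x)$ for this point when nothing is attached.

**Lemma 2.** *(a) In a star, only arcs of active lines descend, and each guard with $z=1$ has constant node values. Hence $f(\xi)$ is the number of descents of $x$.*

*(b) Fix the center and the string that each crossing line would carry if attached. Every bit of $\xi$ is then a function of one entry of $x$, or of whether one particular line is attached.*

*Proof.* A directed path meets sites in increasing order of color. The sites where it changes long line therefore form a trail of length at most $m$ in $\Gamma$. A path that left the active nodes and returned would give a cycle of length at most $m+2$, so there is no such path.

Thus an inactive node with an arc into an active node has value zero. An inactive node with an arc from an active node has value one. Reachability excludes descents between inactive nodes. Row guards with $z=1$ are consequently all zero, and such column guards are all one. The last two sums in (1) vanish, and every descent lies on the center. This proves (a).

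For (b), a crossing line that is not attached is zero before its shared site and one after it. Consider a node on neither the center nor a crossing line. If the center reaches it, its value is always one. Otherwise at most one crossing line reaches it, since two would give a cycle of length at most $2m+3$ in $\Gamma$. Finally, the bit of a guard depends only on the activity of the two long lines at its site. At most one of them is a neighbor of the center in $\Gamma$. $\square$

## 3 Sums of squares with design constraints

A signed measure $\lambda$ on strings is an *$r$-design* if

$$\sum_x\lambda_x\operatorname{up}_i(x)\,g(x)=0$$

for every $i$ and every function $g$ of at most $r$ entries.

Buss–Pitassi [14] proved that, over any field, Nullstellensatz refutations of the Boolean system

$$u_0=0,\qquad u_n=1,\qquad \operatorname{up}_i(u)=0\quad(1\le i\le n)$$

need degree $\Omega(\log n)$. So for fixed $r$ and large $n$, the constant $1$ is not in the span of the functions $\operatorname{up}_i\cdot g$ on bit vectors with $u_0=0$, $u_n=1$. By linear duality, these vectors carry an $r$-design of total mass one.

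For a design $\lambda$ on the strings of a long line $\ell$, put $\lambda(p)=\sum_x\lambda_xp(\xi_\ell(x))$. Call a function $p$ on the cube *$r$-balanced* if $\lambda(p)=0$ for all $r$-designs on all long lines.

**Lemma 3.** *For all $d,r$ there is an $m$ such that $f$ is not a sum of squares of $r$-balanced polynomials of degree at most $d$.*

*Proof.* Suppose that for every $m$ we have $f=\|p_m\|^2$, where $p_m$ is an $r$-balanced vector-valued polynomial of degree at most $d$.

A *row pattern* $(B,A,j)$ describes a star centered at a long row. Here $B$ is the set of colors at which the central string changes, and $A\subseteq B$ is the set of descents with an attached column. Every attached column has its ascent at the color $j>\max B$. We omit $A$ and $j$ when $A$ is empty. Column patterns are defined in the same way, with $j<\min B$.

For each pattern, concatenate the values of $p_m$ over all possible centers and divide by the square root of their number. By Lemma 2(a), the resulting vector has squared norm $|B|/2$.

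By Ramsey's theorem, for any $n$ and large enough $m$, there are $n$ colors on which the inner product of two patterns of the same kind is determined to within $1/n$ by their joint order type. Pass to a subsequence on which these numbers converge for every order type. The limits are positive semidefinite kernels on patterns with colors in $\mathbb Q$. We obtain Hilbert-space vectors $P(\cdot)$ for row patterns, and likewise for column patterns, whose inner products depend only on order type. A linear relation that holds for all $m$ and all colors of a given order type also holds in the limit.

Suppose that we make several modifications to a pattern, each within its own interval of colors, and that the intervals are disjoint. By Lemma 2(b), $P$ is a sum of functions that each depend on at most $d$ of the modifications. We use this twice.

*Step 1: $P(\{i,g\})$ and $P(\{i',g\})$ are orthogonal for $i<i'<g$.* Let

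$$\gamma(n)=\langle P(B\cup\{g\}),P(\{i',g\})\rangle,$$

where $B$ consists of $2n+1$ colors below $i'$. Inserting adjacent pairs of colors into $B$ shows that the $(d+1)$st difference of $\gamma$ vanishes. So $\gamma$ is a polynomial. Since $|\gamma(n)|\le\sqrt{n+1}$, it is constant.

Place an $r$-design of mass one on colors below $i'$, keep the strings constant between these colors, and append a descent at $g$. The result is an $r$-design on row strings. Balance shows that the constant is zero.

*Step 2: moving an ascent does not interact with attaching a column.* Take a row pattern with $n$ ascents and $n$ descents. Give each ascent a choice of two adjacent colors. Give each descent the choice of attaching its column or not, with a common last color $j$. Then $P$ is a function on $\{\pm1\}^{2n}$ of constant squared norm $n$.

Consider its Fourier coefficient on one ascent and one later descent. The other changes form $n_0$ adjacent pairs before these two, $n_1$ between them and $n_2$ after them. The squared norm of the coefficient depends only on these numbers. Call it $\varphi(n_0,n_1,n_2)$.

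Now take any finite supply of potential pairs. The coefficient has degree at most $d$ in the indicators of the pairs that are present. Hence $\varphi$ is a polynomial of degree at most $2d$. Parseval's identity gives

$$\sum_{n_0+n_1+n_2=n-1}\varphi(n_0,n_1,n_2)\le n.$$

The sum over $n_0+n_1+n_2<n$ is therefore at most $n^2$. For a nonzero polynomial that is nonnegative on $\mathbb N^3$, this sum is $\Omega(n^3)$, by Riemann sums for its leading homogeneous part. So $\varphi=0$.

Fix $g$, and write $C_{ij}=P(\{i,g\},\{g\},j)$ for $i<g<j$. The equation $\varphi(0,0,0)=0$ says that

$$C_{ij}-C_{i'j}=P(\{i,g\})-P(\{i',g\}).$$

This difference is independent of $j$. By Step 1 it has squared norm $2$ when $i\ne i'$.

*Step 3: contradiction.* Both steps apply to column patterns, with the distinguished descent placed before the ascent. The stars defining $C_{ij}$ are also stars centered at their columns, and the sites of color $g$ match long rows to long columns bijectively. So the vectors $C_{ij}$ have the same Gram matrix in both limits. It follows that $\|C_{ij}-C_{ij'}\|^2=2$ for $j\ne j'$.

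Choose three values of $i$ and three of $j$. We can write $C_{ij}=c+u_i+v_j$ with $\sum_i u_i=\sum_j v_j=0$. The averages of $\|u_i\|^2$ and $\|v_j\|^2$ are both $2/3$. The average of $\|C_{ij}\|^2$ is then at least $4/3$, although each $C_{ij}$ is a unit vector. $\square$

We need the dual form of this lemma. All expectations below are uniform. Sums of squares from a finite-dimensional space form a closed cone. Hence some function $W$ on the cube has $\mathbb E\,Wf<0$ and $\mathbb E\,Wp^2\ge0$ for all balanced $p$ of degree at most $d$. Add a small positive constant to $W$, so that this quadratic form is positive definite on the balanced subspace. A sufficiently large multiple of a basis of the designs on each long line then gives a finite family $\Lambda$ of $r$-designs with

$$\mathbb E\,Wf<0,\qquad \mathbb E\,W\|p\|^2+\sum_{\lambda\in\Lambda}\|\lambda(p)\|^2\ge0\quad\text{whenever }\deg p\le d. \tag{2}$$

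Here $p$ may be vector-valued, by summing over its coordinates.

## 4 Approximate spanning by successors

Fix an integer $D\ge1$ and put $L=2^{2D+2}-1$. Let the integer $Q$ be sufficiently large in terms of $D$. For a nonempty interval $J\subseteq[L]$, a word $w'\in[Q]^L$ is a *$J$-successor* of $w$ if they differ exactly on $J$ and $w'$ is larger at $\min J$.

**Lemma 4.** *Let $(\alpha_w)_{w\in[Q]^L}$ be zero or unit vectors in dimension at most $Q^D$, of which a fraction $\mu\ge1/Q$ is nonzero. For some interval $J$, the projections $\pi_w$ of $\alpha_w$ onto $\operatorname{span}\{\alpha_{w'}:w'\text{ is a }J\text{-successor of }w\}$ satisfy $\mathbb E\|\pi_w\|^2\ge Q^{-6}$.*

*Proof.* Put $\varepsilon=1/(D+1)$. For $T\subseteq[L]$, let $A_T(w)$ be the average of $\alpha_{w'}\alpha_{w'}^{\mathsf T}$ over the words $w'$ that agree with $w$ outside $T$. Define

$$\Phi(T)=\mathbb E\operatorname{tr}A_T^{1+\varepsilon}.$$

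By convexity, $\Phi$ is nonincreasing under inclusion. Also $\Phi(\varnothing)=\mu$ and $\Phi([L])\ge\mu(\mu/Q^D)^\varepsilon\ge\mu/Q$.

Start with $J=[L]$. If $\Phi(J\setminus k)>Q^{\varepsilon/2}\Phi(J)$ for some $k\in J$, replace $J$ by the longer component of $J\setminus k$. This happens fewer than $2/\varepsilon=2D+2$ times. We end with a nonempty interval such that

$$\Phi(J\setminus k)\le Q^{\varepsilon/2}\Phi(J)\qquad(k\in J). \tag{3}$$

Work in a fiber on which the coordinates outside $J$ are fixed, and write $A=A_J$. Negative powers are taken on the range. Put

$$K(w,w')=\alpha_w^{\mathsf T}A^{\varepsilon-1}\alpha_{w'},\qquad v_w=\mathbb E_{w'}\big[\mathbf 1(w'\text{ is a }J\text{-successor of }w)\,K(w,w')\,\alpha_{w'}\big].$$

The operator with kernel $K$ has norm $\|A^\varepsilon\|\le1$. Multiplying a kernel by $\mathbf 1(w_k\ne w'_k)$ removes a block-diagonal part, so it at most doubles the norm. Multiplying by $\mathbf 1(w'_k>w_k)$, a sum of at most $Q$ rectangles, costs a factor at most $Q$. Averaging over fibers gives $\mathbb E\|v_w\|^2\le4^LQ^2\mu$.

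By symmetry and inclusion–exclusion,

$$\mathbb E\langle v_w,\alpha_w\rangle=\frac12\sum_{T\subseteq J}(-1)^{|T|}c_T,\qquad c_T=\mathbb E\sum_{s\in[Q]^T}\operatorname{tr}(B_sA^{\varepsilon-1}B_s),$$

where $B_s$ is the fiber average of $\mathbf 1(w_T=s)\alpha_w\alpha_w^{\mathsf T}$. We have $c_\varnothing=\Phi(J)$.

For $T\neq\varnothing$, choose $k\in T$. Then $B_s\preceq A$, and $B_s\preceq Q^{-1}A_{J\setminus k}$ with the latter matrix taken at $w_k=s_k$. Operator monotonicity of $x^{1-\varepsilon}$ and $x^\varepsilon$ gives

$$0\le\operatorname{tr}(B_sA^{\varepsilon-1}B_s)\le\operatorname{tr}B_s^{1+\varepsilon}\le Q^{-\varepsilon}\operatorname{tr}(B_sA_{J\setminus k}^\varepsilon).$$

Summing and using (3), we get $c_T\le Q^{-\varepsilon}\Phi(J\setminus k)\le Q^{-\varepsilon/2}\Phi(J)$. Hence $\mathbb E\langle v_w,\alpha_w\rangle\ge\mu/(4Q)$ for large $Q$. Since $\langle v_w,\alpha_w\rangle=\langle v_w,\pi_w\rangle$, Cauchy–Schwarz gives

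$$\mathbb E\|\pi_w\|^2\ge\frac{\mu}{4^{L+2}Q^4}\ge Q^{-6}.\qquad\square$$

We amplify this by using a fresh block of digits in each round. Let $\Omega=([Q]^L)^{Q^9}$. For a position $k=(b,j)\in[Q^9]\times[L]$, write $t'\succ_k t$ if

- every block of $t'$ equals, or is a successor of, the corresponding block of $t$; and
- block $b$ of $t'$ is a $J$-successor with $\min J=j$.

**Lemma 5.** *Let $(\alpha_t)_{t\in\Omega}$ be any vectors in dimension at most $Q^D$. For all but a fraction $2/Q$ of the words $t$, we can write $\alpha_t=\sum_kv_k+e$ with*

$$v_k\in\operatorname{span}\{\alpha_{t'}:t'\succ_kt\},\qquad\|v_k\|\le\|\alpha_t\|,\qquad\|e\|^2\le\exp(-Q)\|\alpha_t\|^2.$$

*Proof.* Maintain a residual at every $t$, initially $\alpha_t$. Call $t$ *live* while the squared norm of its residual exceeds $\exp(-Q)\|\alpha_t\|^2$.

In round $b$, consider the fibers in which only block $b$ varies. On each fiber with live fraction at least $1/Q$, apply Lemma 4 to the normalized live residuals, with zero at the other words. Simultaneously subtract from each live residual its projection.

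By induction, the residual at $t$ before round $b$ is a combination of vectors $\alpha_{t'}$, where $t'$ agrees with $t$ from block $b$ onward and equals or succeeds it in each earlier block. The vector subtracted in round $b$ is therefore an admissible $v_k$ for $k=(b,\min J)$. Set the other $v_k$ to zero.

At each $t$, the fractions of squared norm removed in the successive rounds sum to at most $Q+1$. Suppose that more than a fraction $2/Q$ of the words stays live to the end. Then every round treats at least a fraction $1/Q$ of the fibers, and so removes an average fraction at least $Q^{-7}$. The total is at least $Q^2$, a contradiction. $\square$

## 5 The cover instance and its exact zeros

Given $D$ and $L$ as above, put $d=L+D+20$. Choose $m$, $W$ and $\Lambda$ as in (2), with $r=26d$. From now on $Q\to\infty$, and implied constants may depend on all these choices. Put $N=Q^{10}$.

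**Offsets.** Let $t=(t^\ell)$ consist of a word of $\Omega$ for each long line. Order its positions $k=(\ell,b,j)$ lexicographically, and call their set $\mathcal K$. Thus $|\mathcal K|=O(Q^9)$. Put

$$\rho_k=2(2Q)^{L-j},\qquad \theta_k=\rho_k/2\ \text{ if }j<L,\qquad\theta_k=0\ \text{ if }j=L.$$

Let $\tau_\ell(t)$ be the sum of $\rho_kt_k$ over the positions of $\ell$.

For each long line $\ell$, define an integer function $\delta^\ell$ on the nodes. It vanishes at $o,o'$ and decreases by one along every arc of $\ell$. If $\ell$ is a row, the last node of each of its guards receives the value at the tail of the guarded site. If $\ell$ is a column, the first node of each of its guards receives the value at the head of the guarded site. All other values are zero.

Subdivide each arc $e=uv$ into arcs indexed by $\mathcal K$, and let $(e,k)$ be the head of the $k$th one. For $k=(\ell,b,j)$ put $c_{e,k}=\delta^\ell_v-\delta^\ell_u$. Define offsets

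$$\omega_u(t)=-\sum_\ell\delta^\ell_u\tau_\ell(t),\qquad\omega_{(e,k)}(t)=\omega_u(t)-\sum_{k'\le k}c_{e,k'}\rho_{k'}t_{k'}.$$

The two definitions agree at $v$.

**Tables and addresses.** The *hidden variables* are the bits $\xi$ and a position $\kappa_e\in\mathcal K$ for each original arc. There are $O(1)$ of them. Put $\xi_o=0$ and $\xi_{o'}=1$. Extend $\xi$ to $(e,k)$ by the value $\xi_u$ if $k<\kappa_e$, and $\xi_v$ otherwise.

A *table* $y$ lists $N$ values for each hidden variable. An *address* $a$ chooses one index in $[N]$ for each hidden variable, and so reads off $y_a=(\xi,\kappa)$.

**Variables and inequalities.** Let $H=O(Q^{L+9})$ be a sufficiently large even integer. Introduce the following variables.

- Each original inner node has $N$ continuous copies $Y\in[0,H]$.
- Each new node $(e,k)$, with $e=uv$, has a continuous copy $Y\in[0,H]$ for every label in $[Q]$ and every choice of indices for those of $\xi_u,\xi_v,\kappa_e$ that are hidden variables.
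- Each line has $N$ copies of a variable $\zeta\in\{0,H\}$.

Put $Y_o=H/2$ and $Y_{o'}=H/2+1$. A pair $(t',a)$ selects one copy of everything, using the indices in $a$ and the label $t'_k$ at $(e,k)$. In terms of the selected copies, set

$$\eta=Y-H/2-\omega(t'),\qquad z=1-\zeta/H\ \text{ for rows},\qquad z=\zeta/H\ \text{ for columns}.$$

Consider $F(\eta,z)\ge0$ on the subdivided network. The term of the $k$th arc $pq$ of $e$ is $(Y_p-Y_q-c_{e,k}\rho_kt'_k)_+$. For a row we have $zY=(Y-\zeta)_+$, and for a column $-zY=(\zeta-Y)_+-\zeta$. So $F$ is an affine function plus a sum of expressions $(X_1-X_2+c)_+$, where each $X_i$ is a variable or a constant.

For each such expression that occurs, add a continuous variable $X$ with $X\ge X_1+c$ and $X\ge X_2$. Replacing the expression by $X-X_2$ gives an affine function $\Psi_{t',a}$ that is nonnegative on the resulting mixed-integer set. There are $O(|\mathcal K|N^3Q^2)=O(Q^{41})$ variables and constraints.

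Divide all variables by $H$, and measure them relative to one new integer variable. Every constraint now has the form $X_u-X_v\ge b$, and the scaled variables $\zeta$ are integer. To obtain a cover instance, make vertices $v^+\in U$ and $v^-\in V$ for each variable, with $v^+\in I$ when that variable is integer. Impose

$$x_{u^+}+x_{v^-}\ge b\quad\text{for each constraint},\qquad x_{v^+}+x_{v^-}\ge0\quad\text{for each variable}.$$

The face of $\operatorname{conv}(S)$ on which the second family is tight is linearly isomorphic to the hull of the difference system. Passing to a face does not increase $\operatorname{sxc}$. The input length is $O(Q^{41}\log Q)$.

**Points.** A pair $(t,y)$ defines a feasible point. In the unscaled variables, give the copy of $(e,k)$ with label $s$ the value

$$H/2+\omega_{(e,k)}(t)+\xi_{(e,k)}-c_{e,k}\theta_k\mathbf 1(s\ne t_k),$$

where $\xi_{(e,k)}$ is read from $y$ at the indices of that copy. Use the same formula, without its last term, at original nodes. Choose each $\zeta$ to encode its table bit, and take each auxiliary variable as small as possible.

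Let $M(t',a;t,y)$ be the value of $\Psi_{t',a}$ at this point. It equals $F(\eta,z)$, and $0\le M\le\Delta:=Q^{L+19}$ for large $Q$.

For a position $k$ of $\ell$, let $Z_k$ be the set of pairs $(\xi_\ell(x),\kappa)$ such that $\kappa_e=k$ at every ascent $e$ of $x$.

**Lemma 6.** *We have $M(t,a;t,y)=f(y_a)$, where $f$ ignores $\kappa$. If $t'^{\ell}\succ_kt^\ell$, the words $t',t$ agree on the other long lines, and $y_a\in Z_k$, then $M(t',a;t,y)=0$.*

*Proof.* The increment of $\eta$ along the $i$th arc of $e=uv$ is

$$(\xi_v-\xi_u)\mathbf 1(\kappa_e=i)+c_{e,i}\,g_i,$$

where

$$g_i=\rho_i(t'_i-t_i)+\theta_{i-1}\mathbf 1(t'_{i-1}\ne t_{i-1})-\theta_i\mathbf 1(t'_i\ne t_i).$$

The middle term is zero at the start of a block. If $t'=t$, all $g_i$ vanish, which proves the first assertion.

Now assume the second set of hypotheses. At the first position of an interval of disagreement, $g_i\ge\rho_i/2\ge1$. Immediately after any disagreement within a block, $\theta_{i-1}=Q\rho_i$, so again $g_i\ge\rho_i/2$. Elsewhere $g_i=0$. In particular $g_k\ge1$.

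On arcs of $\ell$ we have $\delta^\ell_v-\delta^\ell_u=-1$, and each ascent is placed at position $k$. So $\eta$ is nonincreasing along $\ell$. It is also nonincreasing along the guards of $\ell$, where $\xi$ is constant and $\delta^\ell$ is nonincreasing.

On every other arc, $\xi$ is nondecreasing by Lemma 2(a), and so is $\delta^\ell$. Indeed, for a row we have $\delta^\ell\le0$, and the only other arcs entering its support lead from guards to sites. For a column we have $\delta^\ell\ge0$, and the only other arcs leaving its support lead from sites to guards. In both cases $\delta^\ell$ is equal at the two ends of these arcs.

Only $\ell$ and its guards therefore contribute to (1). They are arc-disjoint, and on each of them the descents telescope and cancel the $z$-term. $\square$

## 6 From a factorization to a sum of squares

Suppose that $(\operatorname{sxc}(\operatorname{conv}(S))+1)^2\le Q^D$ for infinitely many $Q$. For these $Q$ there is a factorization

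$$M(t',a;t,y)=\operatorname{tr}\big(A(t',a)B(t,y)\big)$$

with positive semidefinite factors of order $R$, where $R^2\le Q^D$. This is the usual factorization argument [15], which also applies to unbounded sets. Restrict the matrix inequality to the affine hull and the maximal range of its feasible set, so that it is strictly feasible. Duality then writes each valid affine function as $\operatorname{tr}(A\,\cdot)+c$ with $A\succeq0$ and $c\ge0$. One extra coordinate absorbs $c$.

After restricting to the range of $\mathbb EA$ and changing basis, we may assume that $\mathbb EA$ is the identity. Then $\operatorname{tr}B\le\Delta$, and $\operatorname{tr}A\le QR$ outside a fraction $1/Q$ of the pairs $(t,a)$.

Apply Lemma 5 to $t^\ell\mapsto A(t,a)^{1/2}$, for every $\ell$, every $a$ and every choice of the other words. By averaging, we can fix $t$ so that the trace bound and all these decompositions hold outside a fraction $O(1/Q)$ of the addresses. Call the remaining addresses *good*.

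Let $\alpha(a)=A(t,a)^{1/2}$ for good $a$, and $\alpha(a)=0$ otherwise. Let $\beta(y)=B(t,y)^{1/2}$. Put $\Sigma=\mathbb E_a\,\alpha^{\mathsf T}\alpha+\Delta^{-1}\mathrm{Id}$. Replace $\alpha$ by $\alpha\Sigma^{-1/2}$ and $\beta$ by $\Sigma^{1/2}\beta$. Since $QR\Delta\le Q^d$, we obtain, in Frobenius norm,

$$\mathbb E_a\,\alpha^{\mathsf T}\alpha\preceq\mathrm{Id},\qquad\|\alpha(a)\|^2\le Q^d,\qquad\|\beta(y)\|^2\le1+\max f, \tag{4}$$

and $\|\alpha(a)\beta(y)\|^2=f(y_a)$ for good $a$.

For positive semidefinite matrices, $\operatorname{tr}(AB)=0$ implies $A^{1/2}B^{1/2}=0$. Lemmas 5 and 6 therefore give, for each long line $\ell$, a decomposition over its positions:

$$\alpha=\sum_kv_k+e,\qquad\|v_k(a)\|^2\le Q^d,\qquad\max_a\|e(a)\|=o(1),\qquad v_k(a)\beta(y)=0\ \text{ if }y_a\in Z_k. \tag{5}$$

Let $\mathcal H$ be the space of functions of $a$ spanned by the products of an entry of $\alpha(a)$ with a function of at most $d$ coordinates of $a$. Its dimension is $O(Q^{D+10d})$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, applied entrywise. For a matrix-valued function of $a$, write $\|\cdot\|_2^2=\mathbb E_a\|\cdot\|^2$. For $\lambda\in\Lambda$, let $h_\lambda$ be the function on the bit cube with $\mathbb E\,h_\lambda p=\lambda(p)$ for all $p$.

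**Lemma 7.** *For each $\lambda\in\Lambda$, we have $\mathbb E_y\big\|\Pi[h_\lambda(y_a)\alpha(a)\beta(y)]\big\|_2^2=o(1)$.*

*Proof.* Let $\lambda$ belong to $\ell$. As a function of $(\xi,\kappa)$, $h_\lambda$ is the density of the signed measure obtained by weighting $\xi_\ell(x)$ by $\lambda_x$ and taking $\kappa$ uniform. For a position $k$ of $\ell$, let $h_k$ be the density obtained by instead setting $\kappa_e=k$ at all ascents of $x$. It is supported on $Z_k$.

These two measures have the same marginal on any set $T$ of at most $13d$ hidden variables. To see this, fix values on $T$. The difference of their two conditional probabilities given $x$ depends on at most $26d$ entries of $x$, by Lemma 2(b). It vanishes unless $T$ contains $\kappa_e$ for an ascent $e$. Splitting according to the first such ascent writes it as a sum of functions that the design annihilates.

Put $h=h_\lambda-h_k$, and let $h=\sum_Th_T$ be its orthogonal (Efron–Stein) decomposition. Then $h_T=0$ for $|T|\le13d$. Both measures have bounded total variation, so $\mathbb E\,h_T^2=O(|\mathcal K|^{|T|})$ for all $T$. For any scalar function $\phi$ of the address,

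$$\begin{aligned}\mathbb E_y\big(\mathbb E_a\,h(y_a)\phi(a)\big)^2&=\sum_T\mathbb E\,h_T^2\cdot\mathbb E_{a,a'}\big[\mathbf 1(a_T=a'_T)\phi(a)\phi(a')\big]\\&\le\sum_TN^{-|T|}\,\mathbb E\,h_T^2\cdot\mathbb E\,\phi^2=O(Q^{-13d})\,\mathbb E\,\phi^2.\end{aligned}$$

Let $\phi$ run over the products of an entry of $v_k$ with a member of an orthonormal basis of $\mathcal H$. Summing gives

$$\mathbb E_y\|\Pi[h(y_a)v_k(a)]\|_2^2=O(Q^{D-2d}).$$

By (5), $h_\lambda\alpha\beta=\sum_k(h_\lambda-h_k)v_k\beta+h_\lambda e\beta$. There are $O(Q^9)$ positions, and $\beta$ is bounded. The quantity in the lemma is therefore $O(Q^{18+D-2d})+o(1)=o(1)$. $\square$

Define a symmetric matrix $G(y)$ by requiring, for all matrices $q$,

$$\operatorname{tr}(q^{\mathsf T}G(y)q)=\mathbb E_a\,W(y_a)\|\alpha(a)q\|^2+\sum_{\lambda\in\Lambda}\big\|\Pi[h_\lambda(y_a)\alpha(a)q]\big\|_2^2.$$

Its operator norm is $O(1)$ by (4). Its entries are polynomials of degree $O(1)$ in the bits of the table. Lemma 7 gives

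$$\mathbb E_y\operatorname{tr}(\beta^{\mathsf T}G\beta)=\mathbb E\,Wf+o(1). \tag{6}$$

**Lemma 8.** *Let $q(y)$ be a matrix polynomial of degree $O(\log Q)$ in the bits of the table, with $\mathbb E\|q\|^2=1$. Then $\mathbb E\operatorname{tr}(q^{\mathsf T}Gq)\ge-o(1)$.*

*Proof.* For given $a,y$, put $p(\xi)=\alpha(a)\,q(y^{a\leftarrow\xi})$, where $y^{a\leftarrow\xi}$ has the addressed bits overwritten by $\xi$. By (4), $\mathbb E_{a,y,\xi}\|p\|^2\le1$.

A Fourier monomial of $q$ contains more than $d$ addressed bits with probability at most $(\deg q/N)^{d+1}$. So the part of $p$ of Fourier degree above $d$ has mean square at most $Q^d(\deg q/N)^{d+1}=o(1)$.

Let $\tilde p$ be the Taylor polynomial of degree $d$ of the multilinear function $p$ at the addressed bits:

$$\tilde p(\xi)=\sum_{|T|\le d}\ \prod_{i\in T}(\xi_i-y_{i,a_i})\cdot\alpha(a)\,\partial_{a,T}\,q(y).$$

Here $\partial_{a,T}$ is the mixed derivative in the bits $y_{i,a_i}$, $i\in T$. Taylor truncation fixes polynomials of degree at most $d$, and has bounded norm on our fixed cube. Thus $\mathbb E\|p-\tilde p\|^2=o(1)$, and

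$$\mathbb E_{a,y,\xi}\,W(\xi)\|\tilde p(\xi)\|^2=\mathbb E_{a,y}\,W(y_a)\|\alpha q\|^2+o(1). \tag{7}$$

The matrix $\lambda(p)$ does not depend on the addressed bits of $y$. Averaging over those bits gives

$$\mathbb E\|\lambda(p)\|^2=\mathbb E\langle\lambda(p),\,h_\lambda(y_a)\alpha q\rangle.$$

We may replace $p$ by $\tilde p$ on both sides at a cost of $o(1)$. For fixed $y$, the entries of $a\mapsto\lambda(\tilde p)$ lie in $\mathcal H$. We may therefore insert $\Pi$ in the inner product. Using $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$, we get

$$\mathbb E\|\lambda(\tilde p)\|^2\le\mathbb E_y\|\Pi[h_\lambda(y_a)\alpha q]\|_2^2+o(1). \tag{8}$$

Apply (2) to $\tilde p$, average over $a$ and $y$, and use (7) and (8). $\square$

*Proof of Theorem 1.* Since $\mathbb E\,Wf<0$ and both $\beta$ and $G$ are bounded, (6) gives a constant $c>0$ such that $G(y)$ has an eigenvalue at most $-2c$ with probability at least $c$. Let the constant $c'$ bound the operator norm of $G$, and put

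$$q(y)=(\mathrm{Id}-G(y)/c')^n.$$

Then $\mathbb E\|q\|^2\ge c(1+2c/c')^{2n}$. Eigenvalues of $G$ greater than $-c$ contribute at most $R(1+c/c')^{2n}$ to this expectation. If $n$ is a large enough constant multiple of $\log Q$, their share is $o(1)$. After normalizing $q$, we obtain

$$\mathbb E\operatorname{tr}(q^{\mathsf T}Gq)\le-c+o(1).$$

But $q$ has degree $O(\log Q)$, which contradicts Lemma 8.

Hence $\operatorname{sxc}(\operatorname{conv}(S))>Q^{D/2}-1$ for all sufficiently large $Q$. For each fixed $D$, the input length is eventually at most $Q^{42}$. Taking $D>84C$ completes the proof. $\square$

## 7 Scope and validation

Theorem 1 concerns exact formulations of the whole hull, with demands encoded in binary. For denominators bounded by a fixed polynomial, the formulation of [4] is compact. In our instances the common denominator is $O(Q^{L+9})$, and its exponent grows with $C$. Because of the limiting argument in Lemma 3, we state no explicit superpolynomial rate.

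The theorem also applies to the larger class of mixed-integer sets whose matrix is totally unimodular with at most two nonzeros per row [3, 4], since that class contains the cover sets. Zambelli [3, §4] asks whether optimization over these sets reduces to a single minimum-cost flow problem of polynomial size. Theorem 1 excludes a reduction obtained from an extended formulation, as the one in [4] is. It does not exclude networks built separately for each objective.

No step relies on computation. This note was prepared by an AI system, and its proofs have not been refereed or formally verified.
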